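# Codeword Independence Through Symbol Symmetries: A Rate Limit for Linear Coded Modulation, Sharp in Prime Characteristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear code over a finite ring is considered whose symbols are mapped one-to-one to Euclidean signals. The code is called *monomially uniform* if any codeword can be carried to any other by a symmetry of the modulated code which permutes the positions and applies an isometry in each. On the Gaussian channel, Flanagan's condition for codeword-independent performance gives every linear code this property. It is proved that, for a fixed ring of characteristic $e$ and growing Hamming distance, a monomially uniform code carries at most $\frac12\log_2e+\frac12\sum_{p\mid e}\frac{\log_2p}{p-1}+o(1)$ bits per real dimension, whatever the constellation and labelling. In characteristic two this is one bit. The bound is best possible in every prime characteristic when multidimensional constellations are allowed. For PSK, monomial uniformity is shown to be necessary if the undetected error probability of linear-programming, sum-product or maximum-likelihood decoding is to be codeword-independent on all parallel rotation-symmetric channels.

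## I. Introduction

Flanagan [1] gave a symmetry condition under which linear codes over a finite ring have codeword-independent performance with *linear-programming* (LP) and *sum-product* (SP) decoding; see also [2], and [3] for *maximum-likelihood* (ML) decoding. The application to PSK in [1] requires a cyclic additive group. This excludes codes over $GF(2^m)$, $m\ge2$, and binary linear codes whose bits are grouped into symbols.

The condition of [1] serves all codes at once. A single code may be *geometrically uniform* [4] although the condition fails, since its symmetries need not be translations by codewords. It is therefore natural to ask how much can be gained by designing the code, the constellation and the labelling together.

Earlier work treats related questions. Loeliger [5] bounded the capacity of signal sets matched to commutative groups, by a quantity which grows with the signal-to-noise ratio. For the usual binary labellings, compatibility with cyclic addition leads to conditions on componentwise products of codewords [6], [7], and such conditions restrict the dimension [8]. Multilevel constellations with three or more levels can fail to be geometrically uniform [9]. We know of no previous bound in terms of the characteristic which covers arbitrary labellings or nonabelian symmetry groups.

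In this work such a bound is proved for monomially uniform codes of large Hamming distance. In prime characteristic $p$ it determines exactly the supremum of the reliable spectral efficiencies, taken over all constellations and signal-to-noise ratios:

| Bits per real dimension | Condition of [1] | Monomially uniform codes |
|---|---|---|
| $p=2$ | $1$ | $1$ |
| $p$ odd | $\frac12\log_2p$ | $\frac{p}{p-1}\cdot\frac12\log_2p$ |

For planar constellations and dual distance at least five, the upper bound covers all geometrically uniform codes. Section V derives it for PSK from hypotheses on error probabilities alone. These hypotheses concern classes of channels; an accidental equality of error probabilities on one channel is not excluded.

The proof draws on several known ideas. Commutators are used to shrink supports in [10], and this device is combined with random erasures for quantum codes in [11]. We also use a group version of the area theorem [12], Frankl's shifting and random-walk method [13], and filtrations of group rings in the manner of Lazard [14]. The matching construction uses Witt vectors of functions on a curve, which were applied to coding in [15].

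## II. General Framework

Let $\mathfrak R$ be a ring with $q\ge2$ elements. Its characteristic $e$ is the exponent of its additive group. A *code* is a nonzero additive subgroup $\mathcal C\subseteq\mathfrak R^n$, and $d$ denotes its minimum Hamming distance in symbols. This includes all nonzero linear codes over $\mathfrak R$. For $\mathfrak R=\mathbb F_2^m$ it includes bit-interleaved and multilevel schemes built from binary linear codes.

A *modulation mapping* is any injection $M:\mathfrak R\to\mathbb R^l$, applied symbol by symbol. The *spectral efficiency* of $X\subseteq\mathcal C$ is
$$\eta(X)=\frac{\log_2|X|}{nl}.$$
On an AWGN channel with noise variance $\sigma^2$, the ML error probability is at least $Q(\Delta\sqrt d/2\sigma)$, where $\Delta$ is the diameter of $M(\mathfrak R)$. For fixed $M$ and $\sigma$, vanishing error probability therefore requires $d\to\infty$.

The code is *geometrically uniform* if the isometries preserving $M(\mathcal C)$ act transitively on it. An isometry of $(\mathbb R^l)^n$ is *monomial* if it has the form
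$$(y_1,\dots,y_n)\mapsto\big(\tau_1(y_{\pi(1)}),\dots,\tau_n(y_{\pi(n)})\big)$$
for a permutation $\pi$ and isometries $\tau_i$ of $\mathbb R^l$. It is *symbolwise* if $\pi$ is the identity.

Any group of distance-preserving permutations of a finite subset of $\mathbb R^l$ embeds in the orthogonal group $O(l)$. To see this, place the centroid at the origin, extend linearly to the span, and act trivially on its orthogonal complement.

For a prime $p\mid e$, let $p^a$ be the largest power of $p$ dividing $e$, and define
$$b_r=p^{-\max(r-a,\,0)},\qquad \kappa_p=\frac12\sum_{r\ge1}b_r=\frac12\Big(a+\frac1{p-1}\Big).$$
Set $\kappa_p=0$ if $p\nmid e$. Finally, let
$$\eta^*(e)=\sum_p\kappa_p\log_2p=\frac12\log_2e+\frac12\sum_{p\mid e}\frac{\log_2p}{p-1}.$$
We write $[g,h]=g^{-1}h^{-1}gh$, and $|X|_p$ for the largest power of $p$ dividing $|X|$.

## III. Decoding Algorithms

The decoders receive positive likelihoods $m_i(\alpha)=p(y_i\mid\alpha)$. The LP and SP decoders are those of [1], for any parity-check matrix of $\mathcal C$ and any fixed number of SP iterations. Ties are broken by a rule, possibly random, which depends only on the tied alternatives. An *undetected error* occurs when the output is a codeword other than the transmitted one.

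The ML, LP and SP decoders are unaffected by rescaling any $m_i$, and have the following properties.

- **(D1)** The distribution of the output is locally constant on an open dense set of likelihoods.
- **(D2)** If $m$ is close enough to the indicator array of a codeword $x$, the output is $x$.
- **(D3)** Let $m^0\ge0$ be positive at all symbols of some codeword. If $m$ is close enough to $m^0$, any codeword $x$ which is output has $m_i^0(x_i)>0$ for all $i$.

For ML and LP decoding, (D1) holds off finitely many hyperplanes in $\log m$. Property (D2) holds because $x$ is optimal in every position, and (D3) holds because any codeword output is an ML codeword.

For SP decoding, the decisions compare polynomials $g_i(\alpha)$ in the likelihoods, which gives (D1). The polynomial $g_i(\alpha)$ vanishes when $m_i(\alpha)=0$. By induction on the iterations, $g_i(c_i)>0$ whenever $m\ge0$ is positive on the codeword $c$. Continuity gives (D2) and (D3).

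We also consider Forney's *threshold decoder* [16] with parameter $\theta\in[\frac12,1)$. It outputs the codeword whose posterior probability exceeds $\theta$ under the uniform prior, and fails if there is none.

## IV. Main Result

**Symmetry Condition.** The code $\mathcal C$ is *monomially uniform* if the monomial isometries preserving $M(\mathcal C)$ act transitively on it.

On the AWGN channel, the condition of [1] provides isometries $\tau_\beta$ with $\tau_\beta(M(\alpha))=M(\alpha-\beta)$. Every code is then monomially uniform. Moreover, the additive group of $\mathfrak R$ then embeds in $O(l)$. In characteristic $p$ this forces $q\le2^l$ for $p=2$ and $q\le p^{l/2}$ for odd $p$, with equality for BPSK and $p$-PSK respectively. This accounts for the first column of values in the table.

**Theorem IV.1.** *For every $q$ and $\epsilon>0$ there exists $d_0$ such that the following hold for every ring with $q$ elements, every modulation mapping, and every code with $d\ge d_0$.*

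*(a) If $\mathcal C$ is monomially uniform, then $\eta(\mathcal C)\le\eta^*(e)+\epsilon$.*

*(b) The same bound holds if $l=2$, $\mathcal C$ is geometrically uniform, and $\mathcal C$ projects onto $\mathfrak R^4$ in every four positions (dual distance at least five).*

*(c) If $X\subseteq\mathcal C$ is nonempty and the symbolwise isometries preserving $M(X)$ act transitively on it, then $\eta(X)\le\eta^*(e)+\epsilon$.*

Part (c) shows that, for symbolwise symmetries, expurgation does not help.

**Theorem IV.2.** *For every prime $p$ and $\epsilon>0$ there exist a ring of characteristic $p$, a modulation mapping onto a product of PSK constellations, and monomially uniform linear codes with $n\to\infty$, $\liminf d/n>0$ and $\eta(\mathcal C)\ge\eta^*(p)-\epsilon$.*

By the union bound, these codes have vanishing ML error probability at every sufficiently high signal-to-noise ratio. Sharpness is not claimed for composite $e$, where codes over $\mathbb Z_e$ with $e$-PSK approach $\frac12\log_2e$.

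To prove Theorem IV.1, we give each symmetry of a single position a weight. The weight measures the fraction of the other positions on which an extension of that symmetry can be made trivial. Linearity and large distance constrain the weights, and the constraints bound the order of the group.

### A. Three lemmas

For a family $\mathcal F$ of subsets of a finite set, let $\mu_t(\mathcal F)$ be the probability that $S\in\mathcal F$ when $S$ contains each point independently with probability $t$. The first lemma is an instance of the method of [13].

**Lemma IV.3.** *Let $\mathcal F_1,\dots,\mathcal F_D$ be families of subsets of $\{1,\dots,n'\}$ such that every choice of $S_k\in\mathcal F_k$ leaves at least $u\ge1$ points uncovered. If $t_k\in[0,1]$ and $\sum_kt_k\ge1+\delta$ with $\delta>0$, then*
$$\min_k\mu_{t_k}(\mathcal F_k)\le\sum_{j\ge u}\exp(-2j\delta^2/D^2).$$

*Proof.* For $i<j$, shift all the families as follows. A member containing $i$ but not $j$ has $i$ replaced by $j$, unless the resulting set is already in its family. This preserves each $\mu_t(\mathcal F_k)$.

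It also preserves the hypothesis. Suppose that shifted sets $S_k'$ have a larger union than their preimages $S_k$. Then no $S_k$ contains $j$, some set was moved, and some unmoved set contains $i$. Replacing $i$ by $j$ in that unmoved set gives a member of its original family. With this substitution the original sets have union $\bigcup_kS'_k$.

Each effective shift increases the sum of all elements. We may therefore assume that every family is closed under replacing an element of a member by a larger element outside that member.

Suppose that each $\mathcal F_k$ has a member $S_k$ with
$$|S_k\cap\{1,\dots,j\}|\ge(t_k-\delta/D)j\quad\text{for all }u\le j\le n'. \tag{1}$$
Then $\sum_k|S_k\cap\{1,\dots,j\}|\ge j$ for these $j$. Consider $j=u,\dots,n'$ in turn. If $j$ is uncovered, some $i<j$ is covered twice, and we move one copy of $i$ to $j$. This uncovers nothing and does not change the counts for later $j$. At the end at most $u-1$ points are uncovered, a contradiction.

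Hence for some $k$ every member of $\mathcal F_k$ violates (1). Hoeffding's inequality and a union bound over $j$ complete the proof. ∎

Functions from a set $\Omega$ to an abelian group form a right module over the integral group ring of $\mathrm{Sym}(\Omega)$, with $fh=f\circ h$. The next lemma is where the characteristic enters.

**Lemma IV.4.** *Let $A$ be an abelian group of exponent dividing $e$, let $f:\Omega\to A$ be injective, and let $h$ be a permutation of $\Omega$ of order $p^r>1$. Then $f(h-1)^D\ne0$ for $D=1/b_r$ if $p\mid e$, and for every $D\ge1$ if $p\nmid e$.*

*Proof.* Let $k=p^{r-1}k'$, where $k'$ is the largest divisor of $e\cdot D!$ prime to $p$. We claim that $e\mid\binom kj$ for $1\le j<D$.

We use $j\binom kj=k\binom{k-1}{j-1}$. At primes other than $p$, the choice of $k'$ gives the required divisibility. If $p\mid e$, then $j<D$ implies that $p$ divides $j$ at most $r-a-1$ times, so $p^a\mid\binom kj$. This proves the claim.

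If $f(h-1)^D=0$, the binomial expansion of $h^k$ now gives $fh^k=f$. Injectivity gives $h^k=1$, which is impossible because $p^r\nmid k$. ∎

Fix $p\mid e$. A *valuation of height $\lambda\ge0$* on a finite $p$-group $P$ is a map $\omega:P\to[0,\infty]$ with $\omega(1)=\infty$ and
$$\omega(gh)\ge\min\{\omega(g),\omega(h)\}, \tag{2}$$
$$\omega([g,h])\ge\omega(g)+\omega(h), \tag{3}$$
$$\omega(h)\le\lambda b_r\quad\text{if $h$ has order }p^r>1. \tag{4}$$
By (2), the sets $\{\omega\ge t\}$ are subgroups. Define
$$\operatorname{vol}(P)=\int_0^\infty\log_p|\{\omega\ge t\}|\,dt.$$

A valuation restricts to subgroups. It also passes to a quotient $P/K$, by taking the maximum over each coset; condition (4) survives because $b_r$ is nonincreasing. The level subgroups of the quotient are the images of those of $P$, so
$$\operatorname{vol}(P)=\operatorname{vol}(K)+\operatorname{vol}(P/K). \tag{5}$$

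**Lemma IV.5.** *If a finite $p$-group $P\le O(l)$ has a valuation of height $\lambda$, then $\operatorname{vol}(P)\le\lambda\kappa_pl$.*

*Proof.* We use induction on $l$. Suppose first that $\mathbb R^l=V_1\oplus V_2$ with both summands nonzero and invariant. The kernel $K$ of the action on $V_1$ embeds in $O(V_2)$, and $P/K$ embeds in $O(V_1)$. The claim follows from (5).

Now let $P$ be irreducible and nontrivial. Let $N$ be a maximal abelian normal subgroup. In a $p$-group, such a subgroup is its own centralizer. The real isotypic components of $N$ are permuted transitively by $P$. We consider two cases.

*Case 1: there are several components.* Let $H$ be a maximal subgroup containing the stabilizer of one component. It is normal of index $p$ and has $p$ orbits on the components. These give an $H$-invariant decomposition $V_1\oplus\dots\oplus V_p$ into spaces of dimension $l/p$.

Choose $g\notin H$ with $u=\omega(g)$ maximal. Then $u\le\lambda$ and $\operatorname{vol}(P/H)=u$. Number the spaces so that $gV_j=V_{j-1}$ for $j\ge2$. Let $K_j$ consist of the elements of $H$ which are trivial on $V_1,\dots,V_j$, with $K_0=H$. Then $K_{j-1}/K_j$ embeds in $O(V_j)$.

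For $j\ge2$ and $k\in K_{j-1}$, the commutator $[k,g]$ acts on $V_j$ as $k^{-1}$. If $k$ has order $p^r>1$ on $V_j$, then (3) and (4) give
$$\omega(k)\le\lambda b_r-u\le(\lambda-u)b_r.$$
Thus these $p-1$ quotients have valuations of height $\lambda-u$. By induction and (5),
$$\operatorname{vol}(P)\le u+\lambda\kappa_pl-u\kappa_p(p-1)\frac lp\le\lambda\kappa_pl,$$
since $l\ge p$ and $\kappa_p(p-1)\ge1$.

*Case 2: there is one component.* Then $N$ acts through one faithful complex character and its conjugate. Hence $N=\langle x\rangle$ is cyclic, say of order $p^r$, and every element of $P$ conjugates $x$ to $x^{\pm1}$.

If $|P|=2$, then $\operatorname{vol}(P)\le\lambda\le\lambda\kappa_2l$. Otherwise $l\ge2$, and it suffices to prove $\operatorname{vol}(P)\le\lambda\sum_{j\ge1}b_j$. Let $\omega_j$ be the common value of $\omega$ on the elements of $N$ of order $p^j$. Then
$$\operatorname{vol}(N)=\sum_{j\le r}\omega_j\le\lambda\sum_{j\le r}b_j,$$
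which settles the case $P=N$.

If $P\ne N$, then $p=2$, $r\ge2$ and $|P/N|=2$. Choose $g\notin N$ with $u=\omega(g)$ maximal. Since $[x,g]=x^{-2}$ and $b_{j+1}\ge b_j/2$,
$$\omega_r+u\le\omega_{r-1}\le\lambda b_{r-1}\le\lambda\sum_{j\ge r}b_j.$$
Adding the inequalities $\omega_j\le\lambda b_j$ for $j<r$ completes the proof. ∎

### B. Symbolwise actions of a $p$-group

**Proposition IV.6.** *Given a prime $p$, integers $e,q'$ and $\epsilon>0$, there exists $d_1$ with the following property. Let $A_1,\dots,A_n$ be abelian groups of order at most $q'$ and exponent dividing $e$, with injections $M_i:A_i\to\mathbb R^{l_i}$, $l_i\ge1$. Let $\mathcal C\le\prod_iA_i$ have distance $d\ge d_1$, and let $X\subseteq\mathcal C$ have projections $\Omega_i$. Suppose that $X$ is an orbit of a $p$-group $P\le\prod_i\mathrm{Sym}(\Omega_i)$ which preserves distances in each $M_i(\Omega_i)$. Then*
$$\log_p|X|\le(\kappa_p+\epsilon)\sum_il_i.$$

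*Proof.* Let $P_i$ be the projection of $P$ at position $i$. It embeds in $O(l_i)$ and has order at most $B=q'!$.

Give the positions independent times $T_j$, uniform on $[0,1]$, and put
$$P_i(t)=\{g_i:\ g\in P,\ g_j=1\text{ for all }j\ne i\text{ with }T_j<t\}.$$
Revealing the positions in order of time gives $|P|=\prod_i|P_i(T_i)|$. Since $T_i$ is independent of the function $P_i(\cdot)$,
$$\log_p|X|\le\log_p|P|=\sum_i\mathbb E\int_0^1\log_p|P_i(t)|\,dt. \tag{6}$$

Fix $i$ and $\delta\in(0,1)$. For $h\in P_i$, let $\mathcal F_h$ consist of the sets $S$ of positions other than $i$ for which some $g\in P$ has $g_i=h$ and is trivial on $S$. Then $\Pr(h\in P_i(t))=\mu_t(\mathcal F_h)$. This function of $t$ is continuous, nonincreasing, and equal to $1$ at $t=0$.

Let $t_h$ be the largest $t\in[0,1]$ with $\mu_t(\mathcal F_h)\ge\delta$. Set $w(h)=t_h$ if $t_h\ge\delta$, and $w(h)=0$ otherwise. The probability that $h\in P_i(t)$ for some $t>t_h$ is at most $\delta$. Therefore, with probability at least $1-B\delta$,
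$$P_i(t)\subseteq\{h:w(h)\ge t\}\quad\text{for all }t\in[\delta,1]. \tag{7}$$

Let $f:\Omega_i\to A_i$ be the inclusion. We prove that if $d$ is large in terms of $\delta$ alone, then for every sequence $h_1,\dots,h_D$ in $P_i$,
$$\sum_kw(h_k)\ge1+\delta\quad\Longrightarrow\quad f(h_1-1)\cdots(h_D-1)=0. \tag{8}$$

Take a minimal set $J$ of indices whose weights sum to at least $1+\delta$. Then $|J|\le2+1/\delta$, and $\mu_{w(h_k)}(\mathcal F_{h_k})\ge\delta$ for $k\in J$. For large $d$, Lemma IV.3 with $u=d-1$ shows that some sets $S_k\in\mathcal F_{h_k}$, $k\in J$, cover all but at most $d-2$ of the positions other than $i$. Put $S_k=\emptyset$ for $k\notin J$.

Choose $g^{(k)}\in P$ equal to $h_k$ at $i$ and trivial on $S_k$. For $x\in X$, form
$$v=\sum_{E\subseteq\{1,\dots,D\}}(-1)^{D-|E|}\Big(\prod_{k\in E}g^{(k)}\Big)(x),$$
with products taken in increasing order. Every term is a signed element of $X$, so $v\in\mathcal C$. At a position in $S_k$, the terms with and without $k$ cancel. Hence $v$ has Hamming weight at most $d-1$, and so $v=0$. Its $i$-th symbol is the value at $x_i$ of the function in (8). As $x_i$ ranges over $\Omega_i$, this proves (8).

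Next, for $t\ge0$, let $I_t\subseteq\mathbb Z[P_i]$ be the additive span of the nonempty products $(h_1-1)\cdots(h_D-1)$ with $\sum_kw(h_k)\ge t$. As $w\ge0$, these are two-sided ideals. They satisfy $I_sI_t\subseteq I_{s+t}$, and $fI_{1+\delta}=0$ by (8). Define
$$\omega(h)=\sup\{t:h-1\in I_t\}\ \ge\ w(h).$$
The identities
$$gh-1=(g-1)h+(h-1),$$
$$[g,h]-1=g^{-1}h^{-1}\big((g-1)(h-1)-(h-1)(g-1)\big)$$
give (2) and (3).

If $h-1\in I_t$, then $(h-1)^D\in I_{Dt}$. When $p\mid e$, Lemma IV.4 therefore gives (4) with $\lambda=1+\delta$, and Lemma IV.5 applies. When $p\nmid e$, Lemma IV.4 gives $\omega(h)=0$ for all $h\ne1$. In both cases $\operatorname{vol}(P_i)\le(1+\delta)\kappa_pl_i$.

By (7), the $i$-th term of (6) is at most
$$(1+\delta)\kappa_pl_i+(1+B)\delta\log_pB.$$
Taking $\delta$ small proves the proposition. ∎

### C. Proof of Theorem IV.1

If a finite group $G$ acts transitively on $X$, every orbit of a Sylow $p$-subgroup $P$ has size
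$$|P|/|P\cap G_x|\ \ge\ |G|_p/|G_x|_p=|X|_p. \tag{9}$$

*(a)* Let $\Omega_i$ be the projections of $\mathcal C$. The monomial symmetries induce a finite group of permutations of the disjoint union of the $\Omega_i$. This group acts on the positions, and acts transitively on $\mathcal C$. Fix $p\mid e$, a Sylow $p$-subgroup $P$, a number $\epsilon'>0$, and a power $L$ of $p$ with $1/L\le\epsilon'$.

We first find $P'\le P$ of index at most $p^{n/L}$ whose orbits on the positions have size at most $L$. While a larger orbit exists, pass to a maximal subgroup containing the stabilizer of one of its points. This subgroup has index $p$, and it splits the orbit into $p$ orbits of size at least $L$. The sum of $\min(|O|/L,1)$ over all orbits $O$ increases by at least $1$, since splitting other orbits cannot decrease it. This sum never exceeds $n/L$, so there are at most $n/L$ steps.

Now regard each orbit $O$ of $P'$ as one position, with alphabet $\mathfrak R^O$ and signal space of dimension $l|O|$. The code has distance at least $d/L$ in these positions, and $P'$ acts symbolwise. By (9), a $P'$-orbit in $\mathcal C$ has size at least $|\mathcal C|_p\,p^{-n/L}$. For large $d$, Proposition IV.6 with $q'=q^L$ gives
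$$\log_p|\mathcal C|_p\le(\kappa_p+2\epsilon')nl.$$
Only primes dividing $e$ divide $|\mathcal C|$. Multiply by $\log_2p$, sum over these primes, and take $\epsilon'$ small.

*(b)* Since $\eta^*(e)\ge1$, we may assume $q\ge5$. We also take $d_0\ge4$, so that $n\ge4$. Translate the constellation to have centroid zero. Then $M(\mathcal C)$ has centroid zero, so its symmetries are linear.

Let $\mathcal V$ be the space of quadratic forms which are constant on $M(\mathcal C)$. Any four symbols of a random codeword are independent and uniform. Hence a quadratic form has the same variance on $M(\mathcal C)$ as on $M(\mathfrak R)^n$, and every member of $\mathcal V$ is constant on the latter set.

Geometric uniformity puts $\sum_i\|y_i\|^2$ in $\mathcal V$, so the constellation lies on a circle about the origin. For any form in $\mathcal V$, taking differences in two positions shows that its off-diagonal blocks vanish. Each diagonal block is constant on five points of the circle, and is therefore a multiple of $\|y_i\|^2$. Thus $\mathcal V$ is spanned by the forms $\|y_i\|^2$.

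A symmetry preserves $\mathcal V$ and the rank of a form, so it permutes the coordinate planes. It is therefore monomial, and (a) applies.

*(c)* The induced group is a subgroup of a product of symmetric groups of degree at most $q$. Thus only primes $p\le q$ divide $|X|$. Apply (9) and Proposition IV.6 to each of them, and sum. ∎

### D. Proof of Theorem IV.2

Let $s=p^t$ with $t$ even, and let $r\ge1$. We use two standard facts.

1. Addition of Witt vectors makes $\mathbb F_s^r$ into a group isomorphic to $\mathbb Z_{p^r}^t$. Component $j$ of the sum of $(x_0,\dots,x_{r-1})$ and $(y_0,\dots,y_{r-1})$ is a polynomial which is homogeneous of degree $p^j$ when $x_k,y_k$ are given degree $p^k$ [17, Ch. II, §6].
2. There are function fields over $\mathbb F_s$ with $n+1\to\infty$ rational places and genus $\gamma$ satisfying $\gamma/n\to1/(\sqrt s-1)$. For $k<n$, take the functions whose only pole has order at most $k$ and lies at one chosen rational place. Their values at the other $n$ places form a code of dimension at least $k-\gamma$ and distance at least $n-k$ [18, Chs. 2 and 7].

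Let $\mathfrak R=\mathbb F_s^r$ with *componentwise* operations, a ring of characteristic $p$. Let $M$ be the isomorphism of the first fact, followed by the natural $p^r$-PSK mapping in each of the $t$ coordinates. Thus $l=2t$.

Fix $\delta\in(0,1)$ and put $k=\lfloor(1-\delta)n/p^{r-1}\rfloor$. Let $C_j$ be the code of the second fact with pole order at most $p^jk$. Then
$$\mathcal C=C_0\times\dots\times C_{r-1}$$
is linear over $\mathfrak R$ and has $d\ge\delta n$.

By homogeneity, component $j$ of the Witt sum of two codewords again has pole order at most $p^jk$. So $\mathcal C$ is also a group under Witt addition. Translations in this group act on the signals by symbolwise rotations, and hence $\mathcal C$ is monomially uniform. Finally,
$$\liminf\eta(\mathcal C)\ge\frac{\log_2p}2\Big((1-\delta)\sum_{j=0}^{r-1}p^{-j}-\frac r{\sqrt s-1}\Big).$$
Choose $\delta$ small, then $r$ large, then $t$ large. ∎

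These codes also have parity-check matrices over $\mathbb Z_{p^r}$. By [1], LP and SP decoding with those matrices has codeword-independent performance on the AWGN channel.

## V. Application: Arbitrary Labellings of PSK

Let $M$ be any bijection from $\mathfrak R$ to the $q$-th roots of unity. After a rotation, $M(0)=1$. Define a second addition on $\mathfrak R$ by $M(\alpha\boxplus\beta)=M(\alpha)M(\beta)$, with subtraction $\boxminus$.

Let $\Gamma$ be a group of symmetries of the constellation, acting on $\mathfrak R$ through $M$. A finite-output channel is *$\Gamma$-symmetric* if each $\gamma\in\Gamma$ has an output permutation $\tau_\gamma$ with
$$p(y\mid\alpha)=p(\tau_\gamma(y)\mid\gamma\alpha).$$
For the cyclic labelling of [1], with ties broken uniformly, the change of variables used there gives every linear code both of the properties below.

**Theorem V.1.** *Suppose that one of the following holds.*

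*(a) For ML, LP or SP decoding, the probability of undetected error is independent of the transmitted codeword whenever the $n$ symbols pass through independent, not necessarily identical, rotation-symmetric channels.*

*(b) For every $\theta\in[\frac12,1)$, the probability of correct threshold decoding is independent of the transmitted codeword on every stationary memoryless channel which is symmetric under all rotations and reflections of the constellation.*

*Then $\mathcal C$ is monomially uniform. If $d\ge d_0(q,\epsilon)$, it carries at most $2\eta^*(e)+2\epsilon$ bits per symbol. If (a) holds and $\mathcal C$ is linear over a field $\mathfrak R$ of nonprime order, then $\dim\mathcal C\le n/d$.*

*Proof. Under (a):* Take positive functions $\nu_i$ on $\mathfrak R$, and let channel $i$ have output alphabet $\mathfrak R$ and $p(y\mid\alpha)\propto\nu_i(\alpha\boxminus y)$. Up to a factor independent of $c$, the undetected error probability given $c$ is
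$$\sum_{z\in\mathfrak R^n}U_c(z,\nu)\prod_i\nu_i(z_i),$$
where $U_c(z,\nu)$ is its conditional probability when $c\boxminus z$ is received.

By (D1), all the $U_c(z,\nu)$ are locally constant on an open dense set of $\nu$. The monomials $\prod_i\nu_i(z_i)$ are linearly independent on every open set. Hence, on that dense set,
$$U_c(0,\nu)=U_{c'}(0,\nu)\quad\text{for all }c,c'\in\mathcal C. \tag{10}$$

Put $V_c=\{x\boxminus c:x\in\mathcal C,\ x\ne c\}$. Write $u\preceq v$ if $u_i\in\{0,v_i\}$ for every $i$. Given $v\in V_c$ and $c'\in\mathcal C$, set $\nu_i(v_i)=1$, and set $\nu_i(0)$ to a small positive number wherever $v_i\ne0$. Make all other values much smaller still, and perturb $\nu$ into the dense set.

When $c$ is received, the decoder outputs $c\boxplus v$, by (D2). By (10), when $c'$ is received it outputs a codeword $x\ne c'$. By (D3), $x\boxminus c'\preceq v$. Thus every element of $V_c$ lies above an element of $V_{c'}$.

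Applying this in both directions shows that a minimal element $v$ of any $V_c$ belongs to every $V_{c'}$. Hence $\mathcal C\boxplus v=\mathcal C$. Any codeword $x$ is reached from $0$ by such steps, because adding a minimal $v\preceq x\boxminus c$ to $c$ reduces its Hamming distance from $x$. So $\mathcal C$ is a group under $\boxplus$, and is monomially uniform.

Now let $\mathfrak R$ be a field of nonprime order, with $\mathcal C$ linear. The function
$$\phi(\alpha,\beta)=(\alpha\boxplus\beta)-\alpha-\beta$$
vanishes when either argument is zero. It is not identically zero, since the two additive groups are not isomorphic. Applied symbolwise, it maps pairs of codewords to codewords.

If two codewords of minimal support share a position, scale them so that $\phi$ is nonzero there. This yields a nonzero codeword supported in the intersection, so the two supports are equal and the codewords are proportional. Codewords of minimal support span $\mathcal C$, and therefore $\dim\mathcal C\le n/d$.

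*Under (b):* We may delete any positions which are identically zero, since they affect neither the posterior probabilities nor the conclusion. Fix $c,c'\in\mathcal C$. Choose algebraically independent positive numbers $\nu_j(\alpha)$, $1\le j\le n$, with each $\nu_j(c_j)$ so large that
$$\Lambda=\sum_{x\in\mathcal C}\prod_j\frac{\nu_j(x_j)}{\nu_j(c_j)}<2.$$
Let $\Gamma$ be the dihedral group. The channel with outputs $(j,\gamma)$ and $p(j,\gamma\mid\alpha)\propto\nu_j(\gamma\alpha)$ is $\Gamma$-symmetric.

Given $c$, the posterior probability of the transmitted word has an atom at $1/\Lambda\in(\frac12,1)$. By hypothesis the same holds given $c'$. Thus some received word $((j_i,\gamma_i))_i$ satisfies
$$\Lambda=\sum_{x\in\mathcal C}\prod_i\frac{\nu_{j_i}(\gamma_ix_i)}{\nu_{j_i}(\gamma_ic_i')}.$$
By algebraic independence, this is an identity of Laurent polynomials. Every index $j$ occurs in $\Lambda$, so $i\mapsto j_i$ is a permutation.

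Define a monomial isometry by $g(x)_{j_i}=\gamma_ix_i$. Comparing the variables with negative exponents gives $g(c')=c$. Clearing denominators then gives $g(\mathcal C)=\mathcal C$. Hence $\mathcal C$ is monomially uniform.

In both cases the rate bound follows from Theorem IV.1(a). ∎

In characteristic two, reliable codes satisfying (a) or (b) therefore carry asymptotically at most two bits per PSK symbol. This holds for every constellation size, labelling and signal-to-noise ratio.

Under (b) the value two is attained. For $m\ge2$, map a four-element subgroup of $\mathbb F_2^m$ onto the QPSK subset of $2^m$-PSK, and use high-rate codes over that subgroup. Its translations act as $z\mapsto\pm z$ and $z\mapsto\pm\imath\bar z$, which are symmetries of the full constellation. By contrast, the cyclic rings of [1] permit rates approaching $\log_2q$.
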